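# Critical time interval and anomalous order of accuracy of virtual Langevin dynamics in periodic potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "middle" scheme for the Langevin equation has a virtual dynamics case, in which the thermostat reverses the momentum. For a harmonic potential it is stable when $\omega\Delta t<2$, and its configurational distribution is then exact. We determine what replaces this statement for a smooth periodic potential in any dimension, as the friction coefficient $\gamma$ tends to zero at a fixed time interval $\Delta t$. There is a critical interval $2/\sqrt\Lambda$, where $-\Lambda$ is the smallest Lyapunov exponent of overdamped Langevin dynamics. Below it, the stationary configurational distribution converges to the Boltzmann distribution. Above it, the distribution does not converge to the Boltzmann distribution. Convergence is of order at least two in $\gamma$ up to a second, strictly smaller threshold. Between the two thresholds the order is a number $\alpha\in(0,2)$, determined by a moment Lyapunov exponent, which decreases continuously to zero as $\Delta t$ increases. Both thresholds are obtained in closed form for a cosine potential.

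## I. Introduction

A Langevin thermostat run with a finite time interval generally samples a distribution other than the Boltzmann distribution. The difference is well understood for harmonic potentials and for small time intervals. This paper treats a regime in which the potential is anharmonic and the time interval is as large as the scheme permits.

We use mass-weighted coordinates and set $k_BT=1$, so that the Hamiltonian is $|p|^2/2+U(x)$. Throughout, $U$ is a smooth, nonconstant function on $\mathbb R^d$, periodic with respect to a full-rank lattice $\Gamma$. The coordinate lies in $\mathbb T=\mathbb R^d/\Gamma$, the force is $f=-\nabla U$, and $\pi\propto e^{-U}$ is the Boltzmann distribution.

Li *et al.* [1] observed that the factor $e^{-\gamma\Delta t}$ in the thermostat step may be replaced by $-e^{-\gamma\Delta t}$ without changing the Maxwell distribution. They called the result virtual dynamics (see also [2]). For a scalar friction coefficient, their "middle (vir)" scheme is

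$$
\begin{aligned}
\tilde p_n&=p_n+\tfrac{\Delta t}{2}f(x_n),\\
x_{n+1}&=x_n+\tfrac{\Delta t}{2}\left(\varepsilon\tilde p_n+\sigma\xi_n\right),\\
p_{n+1}&=-(1-\varepsilon)\tilde p_n+\sigma\xi_n+\tfrac{\Delta t}{2}f(x_{n+1}).
\end{aligned}\tag{1}
$$

Here $\varepsilon=1-e^{-\gamma\Delta t}$, $\sigma^2=\varepsilon(2-\varepsilon)$, and the $\xi_n$ are independent standard Gaussian vectors. The real dynamics case is the BAOAB algorithm [3]. Scheme (1) is equivalent to the algorithm of Grønbech-Jensen and Farago [4] when the friction coefficient of that algorithm exceeds $2/\Delta t$ [1, Appendix B].

For a harmonic potential, Eq. (1) gives the exact configurational distribution for every $\gamma>0$, provided that $\omega\Delta t<2$ [1]. We ask for the anharmonic counterpart: *for which fixed time intervals does virtual dynamics become exact as $\gamma\to0$, and how fast?*

The answer involves overdamped Langevin dynamics and a matrix carried along its path,

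$$
dY_t=f(Y_t)\,dt+\sqrt2\,dW_t,\qquad \dot\Phi_t=\nabla^2U(Y_t)\,\Phi_t,\qquad \Phi_0=\mathbf 1. \tag{2}
$$

For $q>0$, define

$$
\Lambda=\lim_{t\to\infty}\frac1t\,\mathbb E_\pi\log\|\Phi_t\|,\qquad
\Lambda_q=\lim_{t\to\infty}\frac1{qt}\log\mathbb E_\pi\|\Phi_t\|^q. \tag{3}
$$

The matrix $\Phi_t$ is the inverse transpose of the Jacobian of the overdamped flow, so $-\Lambda$ is the smallest Lyapunov exponent of that flow. Section III shows that $\Lambda>0$, and that $\Lambda_q$ increases strictly and continuously from $\Lambda$.

Let $\langle\cdot\rangle_\gamma$ be the average over any stationary distribution of Eq. (1). To detect errors we use

$$
\Theta_\gamma=\left\langle|\nabla U(x)|^2-\Delta U(x)\right\rangle_\gamma . \tag{4}
$$

This is the defect in the identity that defines the configurational temperature. The corresponding Boltzmann average is zero.

**Theorem.** *Let $U$ be smooth, periodic and nonconstant. Fix $\Delta t>0$ and let $\gamma\to0$.*

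*(a) Suppose $\Delta t^2\Lambda<4$, and set $\alpha=\sup\{q>0:\Delta t^2\Lambda_q<4\}\in(0,\infty]$. For every smooth $\varphi$ on $\mathbb T$ and every $q\in(0,2]$ with $q<\alpha$,*
$$\langle\varphi(x)\rangle_\gamma-\langle\varphi\rangle_\pi=O(\gamma^q).$$
*In particular, the error is $O(\gamma^2)$ if $\Delta t<2/\sqrt{\Lambda_2}$.*

*(b) In the nonempty range $2/\sqrt{\Lambda_2}<\Delta t<2/\sqrt\Lambda$, the number $\alpha$ is the unique root in $(0,2)$ of $\Delta t^2\Lambda_\alpha=4$. The defect $\Theta_\gamma$ is positive for small $\gamma$, and*
$$\Theta_\gamma=\gamma^{\alpha+o(1)}.$$

*(c) If $\Delta t^2\Lambda>4$, then $\liminf_{\gamma\to0}\Theta_\gamma>0$. Hence no sequence of stationary configurational distributions with $\gamma\to0$ converges weakly to $\pi$.*

Earlier analyses of anharmonic potentials expand the error for small $\Delta t$ [3, 5, 6], or restrict $\Delta t$ through a global bound on the Hessian [7, 8]. Abrupt statistical errors below the linear stability limit have been observed in simulations and attributed to nonlinear discrete-time modes [9]. To my knowledge, neither the threshold nor the variable order in the Theorem has been obtained before.

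Several ideas in the proof are classical. Following even and odd steps separately goes back to Sanz-Serna's study of leapfrog instability [10]. The relation between moment exponents and power laws is due to Kesten [11] and, for pairs of diffusions, to Baxendale and Stroock [12]. Section III adapts arguments of Arnold [13] and of Furstenberg and Kifer [14]. The Poisson equation is used as in [15].

Section II separates the coordinate into a slow part and an alternating part, and Section III studies the exponents. The low friction limit of a trajectory is found in Section IV and applied to the stationary distribution in Section V. Examples and concluding remarks follow in Sections VI and VII. The positive constants $c,C$ may change from line to line. They never depend on $\gamma$, which is taken to be small.

## II. Slow and alternating variables

Set

$$
\lambda=\frac4{\Delta t^2},\qquad h=\frac{\Delta t^2}{2}\tanh\frac{\gamma\Delta t}2,\qquad
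a_n=-\frac h{\Delta t}\Big(p_n-\frac{\Delta t}2f(x_n)\Big),\qquad X_n=x_n-a_n .
$$

Then $\varepsilon=\lambda h/(1+\lambda h/2)$ and $\sigma\Delta t/2=(1-\varepsilon/2)\sqrt{2h}$. Substitution turns Eq. (1) exactly into

$$
\begin{aligned}
X_{n+1}&=X_n+hf(X_n+a_n)+\sqrt{2h}\,\xi_n,\\
a_{n+1}&=-(1-\varepsilon)\left[a_n-hf(X_n+a_n)\right]-\tfrac\varepsilon2\sqrt{2h}\,\xi_n .
\end{aligned}\tag{5}
$$

Thus $X_n$ makes overdamped steps of size $h\sim\gamma\Delta t^3/4$, while $a_n$ nearly changes sign at each step. For real dynamics, $\coth$ replaces $\tanh$, so $h$ cannot be made small at fixed $\Delta t$.

Iterating the second line of Eq. (5) gives

$$
|a_n|\le(1-\varepsilon)^n|a_0|+\|f\|_\infty/\lambda+|G_n|, \tag{6}
$$

where $G_n$ is a centered Gaussian vector with covariance at most $(\lambda h^2/4)\mathbf 1$. The Krylov–Bogoliubov argument therefore provides a stationary distribution.

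Put $R=1+\|f\|_\infty/\lambda$. Letting $n\to\infty$ in Eq. (6), we find that every stationary distribution satisfies, for all $k>0$,

$$
\langle|a|^k\rangle_\gamma\le C_k,\qquad \mathbb P_\gamma(|a|>R)\le C_kh^k. \tag{7}
$$

By the Cauchy–Schwarz inequality, the event $|a_0|>R$ contributes less than any power of $h$ to each stationary average used below.

## III. Lyapunov exponents

**1. Existence and elementary bounds**

Let $K=\sup\|\nabla^2U\|$, so that the singular values of $\Phi_t$ lie in $[e^{-Kt},e^{Kt}]$. For every starting point $y$, the density of $Y_1$ with respect to $\pi$ lies between two positive constants independent of $y$. Since $\|\Phi_t\|$ is comparable to $\|\Phi_{t+1}\Phi_1^{-1}\|$, the three quantities

$$
\mathbb E_y\|\Phi_t\|^q,\qquad \mathbb E_\pi\|\Phi_t\|^q,\qquad M_q(t):=\sup_y\mathbb E_y\|\Phi_t\|^q
$$

are comparable, uniformly in $y$ and $t$.

The function $M_q$ is submultiplicative. Hence $\Lambda_q$ exists, and

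$$
M_q(t)\ge e^{q\Lambda_qt}. \tag{8}
$$

By Hölder's inequality, $q\Lambda_q$ is convex in $q$ and vanishes at $q=0$. Thus $\Lambda_q$ is continuous and nondecreasing.

Kingman's subadditive ergodic theorem gives $t^{-1}\log\|\Phi_t\|\to\Lambda$ under $\mathbb P_\pi$, almost surely and in $L^1$. Jensen's inequality gives $\Lambda_q\ge\Lambda$. In the other direction, Eq. (8) and the bound $|\log\|\Phi_t\||\le Kt$ give

$$\lim_{q\downarrow0}\Lambda_q\le t^{-1}\sup_y\mathbb E_y\log\|\Phi_t\|.$$

The right side tends to $\Lambda$ by the density bound. Therefore $\Lambda_q\to\Lambda$ as $q\downarrow0$.

Finally, $\det\Phi_t=\exp\int_0^t\Delta U(Y_s)\,ds$ implies

$$
\Lambda\ge\langle\Delta U\rangle_\pi/d=\langle|\nabla U|^2\rangle_\pi/d>0, \tag{9}
$$

with equality in the first step when $d=1$.

**2. Reduction to irreducible potentials**

Call $U$ *irreducible* if the matrices $\nabla^2U(x)$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. These matrices are symmetric. In general, therefore, $\mathbb R^d$ is an orthogonal sum of minimal invariant subspaces $E_j$, and $U=\sum_jU_j(x^{(j)})$ with each $U_j$ bounded.

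The gradient of $U_j$ is periodic under the projection $\Gamma_j$ of $\Gamma$ onto $E_j$. So is $U_j$ itself, because it is bounded. If $U_j$ is nonconstant, then $\Gamma_j$ is a lattice. Otherwise its closure would contain a line, whose direction would be a common null vector of the Hessians, contrary to minimality.

The $E_j$ components of Eqs. (2) and (5) are thus the same systems for $U_j$ on $E_j/\Gamma_j$. Each exponent in Eq. (3) is the maximum of the corresponding exponents of the nonconstant blocks. *When bounding $\langle|a|^2\rangle_\gamma$ from below, we may therefore pass to a maximizing block and assume that $U$ is irreducible.*

**Lemma 1.** *Let $U$ be irreducible and $q>0$. Uniformly over starting points $y$ and unit vectors $\theta$:*

*(i) $\mathbb E_y|\Phi_t\theta|^q\ge cM_q(t)$ for all $t\ge0$;*

*(ii) $t^{-1}\mathbb E_y\log|\Phi_t\theta|\to\Lambda$.*

*Moreover, (iii) $\Lambda_q>\Lambda$.*

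The proof is given in Appendix A. Applying (iii) to a block that maximizes $\Lambda$ shows that $\Lambda_q>\Lambda$ for every $U$ under consideration.

It follows that $\Lambda_q$ is strictly increasing. Indeed, equal values at $q_1<q_2$ would make the convex function $q\Lambda_q$ linear on $[0,q_2]$, giving $\Lambda_{q_2}=\Lambda$.

## IV. Low friction limit of a trajectory

**1. Limit equation**

Define

$$
F(X,b)=\tfrac12\left[f(X+b)+f(X-b)\right],\qquad A(X,b)=\tfrac12\int_{-1}^1\nabla^2U(X+sb)\,ds,\qquad D=Ab .
$$

Then $f(X\pm b)=F\mp D$. The functions $F$, $A$, $D$ and all their derivatives are bounded. With $s_n=(-1)^n$ and $b_n=s_na_n$, Eq. (5) becomes

$$
\begin{aligned}
X_{n+1}&=X_n+hF_n+\sqrt{2h}\,\xi_n-s_nhD_n,\\
b_{n+1}&=(1-\varepsilon)(\mathbf 1+hA_n)b_n-s_n\left[(1-\varepsilon)hF_n-\tfrac\varepsilon2\sqrt{2h}\,\xi_n\right],
\end{aligned}\tag{10}
$$

where the subscript on $F$, $A$, $D$ means evaluation at $(X_n,b_n)$. We compare this with

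$$
dZ_t=F(Z_t,B_t)\,dt+\sqrt2\,dW_t,\qquad \dot B_t=\left[A(Z_t,B_t)-\lambda\right]B_t. \tag{11}
$$

The ball $|B|\le R$ is invariant because $|D|\le\|f\|_\infty$. Also,

$$
e^{-(K+\lambda)t}|B_0|\le|B_t|\le e^{Kt}|B_0|. \tag{12}
$$

The comparison must remain useful when $|a_0|$ is only a large multiple of $h$. This is the purpose of the second estimate below.

**Lemma 2.** *Start Eqs. (10) and (11) at the same point $(X_0,a_0)$ with $|a_0|\le R$, and set $\sqrt h\,\xi_n=W_{(n+1)h}-W_{nh}$. For fixed $T$ and $k\ge1$, and all $nh\le T$,*

$$
\|X_n-Z_{nh}\|_{L^k}\le C\sqrt h,\qquad \|b_n-B_{nh}\|_{L^k}\le C\big(\sqrt h\,|a_0|+h\big).
$$

*Proof.* We lift the coordinates to $\mathbb R^d$. All orders refer to $L^k$ norms, with $k$ arbitrary. By Eq. (6), $b_n=O(1)$. Thus $X_{n+1}-X_n=\sqrt{2h}\,\xi_n+O(h)$ and $b_{n+1}-b_n=O(h)$. Taylor's formula gives

$$F_{n+1}-F_n=\sqrt{2h}\,(\partial_XF)_n\xi_n+O(h).$$

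Pair consecutive terms in $\sum_{j<n}s_jF_j$. This produces a martingale with at most $T/h$ increments of order $\sqrt h$, at most $T/h$ remainders of order $h$, and possibly one bounded term. The sum is $O(1)$ by the Burkholder inequality. The same holds for $\sum_{j<n} s_jD_j$. Since $\varepsilon=\lambda h+O(h^2)$, summing Eq. (10) yields

$$
X_n=X_0+h\sum_{j<n}F_j+\sqrt2\,W_{nh}+O(h),\qquad b_n=a_0+h\sum_{j<n}(A_j-\lambda)b_j+O(h).
$$

The drift in Eq. (11) is globally Lipschitz, so Gronwall's inequality first bounds both errors by $C\sqrt h$. For $jh\le t\le(j+1)h$, we then write

$$
(A_j-\lambda)b_j-\dot B_t=(A_j-\lambda)(b_j-B_{jh})+(A_j-\lambda)(B_{jh}-B_t)+\left[A_j-A(Z_t,B_t)\right]B_t .
$$

By Eq. (12) and the first bound, the last two terms are $O(\sqrt h\,|a_0|)$. A second use of Gronwall's inequality finishes the proof. ∎

**2. Decay of the alternating part**

Drive Eqs. (2) and (11) by the same noise, with $Y_0=Z_0$ and $B_0=b\ne0$. On bounded time intervals, Gronwall's inequality gives the pathwise bounds $|Z_t-Y_t|\le C|b|$ and $|B_t-e^{-\lambda t}\Phi_tb|\le C|b|^2$. Consequently,

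$$
|B_t|=e^{-\lambda t}|\Phi_tb|\,\big(1+O(|b|)\big), \tag{13}
$$

with a deterministic constant.

To control larger amplitudes we use *sweeping paths* $t\mapsto y+vte$, where the line $te$ is equidistributed in $\mathbb T$. As $v\to\infty$, the integral of a continuous periodic function along such a path up to time $t$ tends to $t$ times its uniform mean on $\mathbb T$. The convergence is uniform in $y$ and in bounded $t$.

Fix $v$, a time interval and a tolerance. By Girsanov's theorem, a process with noise $\sqrt2\,dW$ and bounded drift follows the sweeping path within that tolerance with a probability bounded below, uniformly in the initial state.

**Lemma 3.** *If $\Lambda_q<\lambda$, then $\mathbb E|B_t|^q/|b|^q\to0$ as $t\to\infty$, uniformly in $Z_0$ and in $0<|b|\le R$.*

*Proof.* By Eq. (13), there are $T$ and $r\in(0,R]$ such that $\mathbb E|B_T|^q\le|b|^q/2$ for $|b|\le r$. Put $V(b)=\min(|b|,r)^q$. Since $V$ takes its maximum value for $|b|\ge r$, the sequence $V(B_{nT})$ is a supermartingale.

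Choose an integer $m\ge1$ with $e^{-\lambda mT}R\le r/4$, and write

$$B_t=e^{-\lambda t}b+\int_0^te^{-\lambda(t-s)}D(Z_s,B_s)\,ds.$$

The function $D(\cdot,b)=[f(\cdot-b)-f(\cdot+b)]/2$ has uniform mean zero, and $B_s$ is uniformly Lipschitz in $s$. At $t=mT$, the integral therefore has norm at most $r/4$ when $Z$ closely follows a sufficiently fast sweeping path. Hence $\mathbb P(|B_{mT}|\le r/2)\ge\rho$ for some $\rho>0$ and every initial state.

For $|b|\ge r$, this gives $\mathbb EV(B_{mT})\le[1-\rho(1-2^{-q})]V(b)$. For $|b|\le r$, the supermartingale property gives $\mathbb EV(B_{mT})\le V(b)/2$. Thus $\mathbb EV$ contracts by a uniform factor over each interval $mT$. Since $V(b)$ is comparable to $|b|^q$ on the ball, iteration and Eq. (12) prove the lemma. ∎

**3. Excitation by the noise**

The noise keeps the amplitude from collapsing below the scale $h$.

**Lemma 4.** *For every $\ell>0$, $\liminf_{\gamma\to0}\mathbb P_\gamma(|a|>\ell h)>0$.*

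*Proof.* Set $w_n=a_n/h-f(X_n)/2$ and $S=\nabla^2U-\lambda\mathbf 1$. Expanding Eq. (5), with all coefficients evaluated at $X_0$, gives

$$
w_1=-(\mathbf 1+hS)w_0+\sqrt{h/2}\,S\xi_0-\tfrac h2\left(\lambda f+f''[\xi_0,\xi_0]\right)+O(h^{3/2}).
$$

The remainder is measured in any $L^k$ and is uniform for bounded $w_0$. After two steps,

$$
\begin{aligned}
X_2&=X_0+2hf+\sqrt{2h}\,(\xi_0+\xi_1)+O(h^{3/2}),\\
w_2&=w_0+2hSw_0+\sqrt{h/2}\,S(\xi_1-\xi_0)+\zeta+O(h^{3/2}),
\end{aligned}
$$

where $\zeta$ has mean zero and is $O(h)$. The vectors $\xi_0+\xi_1$ and $\xi_1-\xi_0$ are independent.

We use the diffusion approximation theorem [16, Theorem 11.2.3]. It gives weak convergence of Markov chains, uniformly over compact sets of initial states, under three conditions: large jumps are negligible, the means and covariances of the increments per unit time converge locally uniformly to continuous limits, and the limiting martingale problem is well posed. The expansions above verify these conditions for $(X_{2n},w_{2n})$ with time step $2h$. The limit is $(Y_t,w(t))$, where

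$$
dw=S(Y_t)w\,dt+2^{-1/2}S(Y_t)\,dW'_t
$$

and $W'$ is independent of $Y$.

The matrix $S$ is nonzero on an open set, since its uniform mean is $-\lambda\mathbf 1$. Conditionally on $Y$, the vector $w(1)$ is Gaussian, and its covariance is nonzero if $Y$ visits that set before time $1$. Hence $\mathbb P(|w(1)|>\ell')>0$ from every initial state, where $\ell'=\ell+\|f\|_\infty/2$.

By compactness, there is $\rho>0$ such that, for small $h$, the chain started anywhere in $|w_0|\le\ell'$ satisfies $|w_{2\lfloor1/(2h)\rfloor}|>\ell'$ with probability at least $\rho$. Stationarity gives $\mathbb P_\gamma(|w|>\ell')\ge\rho/(1+\rho)$. ∎

## V. Stationary distribution

**1. Amplitude of the alternating part**

**Proposition 1.** *Let $0<q\le2$.*

*(a) If $\Lambda_q<\lambda$, then $\langle|a|^2\rangle_\gamma\le Ch^q$.*

*(b) If $\Lambda_q>\lambda$, then $\langle|a|^2\rangle_\gamma\ge ch^q$.*

*(c) If $\Lambda>\lambda$, then $\langle|a|^2\rangle_\gamma\ge c$.*

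*Proof.* In each case we choose $T$ and set $N=\lceil T/h\rceil$. The symbol $\mathbb E$ denotes expectation given the initial state. We use $|u+v|^q\le2^q(|u|^q+|v|^q)$.

(a) By Lemma 3, choose $T$ such that $2^q\mathbb E|B_t|^q\le|b|^q/4$ for $t\ge T$. Lemma 2 then gives

$$\mathbb E|a_N|^q\le\tfrac12|a_0|^q+Ch^q\qquad(|a_0|\le R).$$

Stationarity and Eq. (7) imply $\langle|a|^q\rangle_\gamma\le Ch^q$. Finally, $\langle|a|^2\rangle_\gamma\le R^{2-q}\langle|a|^q\rangle_\gamma+O(h^2)$.

(b) Assume that $U$ is irreducible. By Lemma 1(i) and Eqs. (8) and (13), there are $T$ and $r\le R$ such that $\mathbb E|B_t|^q\ge3\cdot2^q|b|^q$ for $|b|\le r$ and $t\in[T,T+1]$. Lemma 2 gives

$$\mathbb E|a_N|^q\ge2|a_0|^q-C_0h^q\qquad(|a_0|\le r).$$

Put $V(a)=(|a|^q-C_0h^q)_+$. By Jensen's inequality, $\mathbb EV(a_N)\ge2V(a_0)$ for $|a_0|\le r$. Stationarity yields $\langle V\rangle_\gamma\ge2\langle V\,1_{|a|\le r}\rangle_\gamma$. Therefore

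$$
r^{q-2}\langle|a|^2\rangle_\gamma\ge\langle V\,1_{|a|>r}\rangle_\gamma\ge\tfrac12\langle V\rangle_\gamma\ge ch^q,
$$

where the last step uses Lemma 4.

(c) Again assume that $U$ is irreducible. By Lemma 1(ii) and Eq. (13), choose $T$ and $r\le R$ such that $\mathbb E\log(|B_t|/|b|)\ge2$ for $0<|b|\le r$ and $t\in[T,T+1]$.

Put $V(a)=\log\max(|a|,\ell h)$, with $\ell\ge1$ to be chosen. Suppose that $u=|a_0|\in[\ell h,R]$. By Lemma 2 and Eq. (12), the event $|b_N-B_{Nh}|>|B_{Nh}|/2$ has probability at most

$$C(\sqrt h+h/u)\le C\sqrt{h/u}.$$

On this event, $V(a_N)-V(a_0)\ge-\log(u/h)$. Off it, the increment is at least $\log(|B_{Nh}|/u)-\log2$. Since $\log(|B_{Nh}|/u)$ is bounded,

$$
\mathbb EV(a_N)-V(a_0)\ge\mathbb E\log\frac{|B_{Nh}|}u-\log2-C\sqrt{\frac hu}\Big(1+\log\frac uh\Big).
$$

Choose $\ell$ so large that the last term has magnitude at most $1-\log2$. The mean increment is then at least $1$ for $\ell h\le u\le r$, and at least $-C$ for $r<u\le R$. It is nonnegative for $u<\ell h$, where $V$ is minimal. Stationarity and Eq. (7) give

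$$
\mathbb P_\gamma(\ell h\le|a|\le r)\le C\,\mathbb P_\gamma(|a|>r)+o(1).
$$

By Lemma 4, $\mathbb P_\gamma(|a|>r)$ is bounded away from zero. ∎

**2. Error of the configurational distribution**

A nonzero amplitude does not by itself imply that the distribution of $x$ is wrong. Moreover, the first line of Eq. (5) is an Euler step, which suggests an error of order $h$. The next result settles both points.

**Proposition 2.** *For every fixed $\Delta t$ and smooth $\varphi$ on $\mathbb T$,*

$$
\left|\langle\varphi(x)\rangle_\gamma-\langle\varphi\rangle_\pi\right|\le C\left(\langle|a|^2\rangle_\gamma+h^2\right),\qquad
\Theta_\gamma\ge\tfrac12\lambda^2\langle|a|^2\rangle_\gamma-Ch^2 .
$$

*Proof of the upper bound.* We omit the subscript $\gamma$, and write $\mathcal E=h^2+h\langle|a|\rangle$ and $\mathcal L=\Delta+f\cdot\nabla$. Let $\psi$ be smooth on $\mathbb T$. Taylor expansion of $\langle\psi(X_1)-\psi(X_0)\rangle=0$, followed by division by $h$, gives

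$$
\big\langle\Delta\psi+f(X+a)\cdot\nabla\psi\big\rangle
+h\big\langle\tfrac12\psi''[f,f]+f\cdot\nabla\Delta\psi+\tfrac12\Delta^2\psi\big\rangle=O(\mathcal E). \tag{14}
$$

Functions without arguments are evaluated at $X$. Define

$$
Q_\psi(X,a)=\mathcal L\psi(X+a)-\Delta\psi(X)-f(X+a)\cdot\nabla\psi(X),
$$

and let $Q^{\rm e}_\psi$ and $Q^{\rm o}_\psi$ be its even and odd parts in $a$. All their derivatives are bounded. Since $Q_\psi(X,0)=0$, we have $Q_\psi^{\rm e}=O(|a|^2)$, and all pure $X$ derivatives of $Q_\psi^{\rm o}$ are $O(|a|)$.

Expand $Q_\psi^{\rm o}(X_1,a_1)$ to second order about $(X_0,-a_0)$. The increment in the second variable is

$$a_1+a_0=\varepsilon a_0+(1-\varepsilon)hf(X_0+a_0)-\tfrac\varepsilon2\sqrt{2h}\,\xi_0 .$$

The terms containing only $X$ derivatives have mean $O(h\langle|a|\rangle)$. The other second-order terms have mean $O(h^2)$, and the third-order remainder has mean $O(\mathcal E)$. Stationarity therefore gives

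$$
2\langle Q_\psi^{\rm o}\rangle=h\langle\partial_aQ_\psi(X,0)f\rangle+O(\mathcal E)
=h\big\langle f\cdot\nabla\Delta\psi+\psi''[f,f]\big\rangle+O(\mathcal E). \tag{15}
$$

Combining Eqs. (14) and (15), we obtain

$$
\langle\mathcal L\psi(x)\rangle=\langle Q_\psi^{\rm e}\rangle-\tfrac h2\langle\mathcal L\Delta\psi(X)\rangle+O(\mathcal E).
$$

Eq. (14), applied to $\Delta\psi$, shows that $\langle\mathcal L\Delta\psi(X)\rangle=O(h+\langle|a|\rangle)$. The first-order error thus cancels:

$$
\langle\mathcal L\psi(x)\rangle=\langle Q_\psi^{\rm e}\rangle+O(\mathcal E). \tag{16}
$$

On $\mathbb T$, the Poisson equation $\mathcal L\psi=\varphi-\langle\varphi\rangle_\pi$ has a smooth solution. This proves the upper bound, since $\mathcal E\le2h^2+\langle|a|^2\rangle$.

*Proof of the lower bound.* The generator of Eq. (11), written in the variables $(X,a)$, is

$$\mathcal G=\Delta_X+F\cdot\nabla_X+(D-\lambda a)\cdot\nabla_a.$$

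Define

$$
\Psi=\tfrac12\left[U(X+a)+U(X-a)\right],\qquad \chi=\Psi-U(X)-\tfrac32\lambda|a|^2 .
$$

We have $\nabla_X\Psi=-F$ and $\nabla_a\Psi=D$. The even part of $\mathcal LU(X+a)$ is $\Delta_X\Psi-|F|^2-|D|^2$. It follows that

$$\mathcal G(\Psi-U)=Q_U^{\rm e}+2|D|^2-\lambda\,a\cdot D.$$

Together with $\mathcal G|a|^2=2a\cdot D-2\lambda|a|^2$, this gives

$$
\mathcal G\chi=Q_U^{\rm e}+2|D-\lambda a|^2+\lambda^2|a|^2 . \tag{17}
$$

Since $\Theta_\gamma=-\langle\mathcal LU(x)\rangle$, Eqs. (16) and (17) imply

$$
\Theta_\gamma\ge\lambda^2\langle|a|^2\rangle-\langle\mathcal G\chi\rangle-C\mathcal E. \tag{18}
$$

It remains to estimate $\langle\mathcal G\chi\rangle$. The functions $\chi$, $\mathcal G\chi$ and $\mathcal G^2\chi$ are smooth, are even in $a$, and vanish at $a=0$. They are therefore $O(|a|^2)$ for $|a|\le R$. For $t=nh\le1$ and $|a_0|\le R$, two applications of Dynkin's formula and Eq. (12) give

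$$
\mathbb E\chi(Z_t,B_t)=\chi(X_0,a_0)+t\,\mathcal G\chi(X_0,a_0)+O(t^2|a_0|^2).
$$

Moreover, $\chi(X_n,a_n)=\chi(X_n,b_n)$, and globally $|\nabla_X\chi|\le C|a|^2$ and $|\nabla_a\chi|\le C|a|$. Lemma 2 yields

$$
\mathbb E\left|\chi(X_n,a_n)-\chi(Z_t,B_t)\right|\le C\big(\sqrt h\,|a_0|^2+h|a_0|+h^2\big).
$$

Averaging over the stationary distribution and using Eq. (7), we obtain

$$
|\langle\mathcal G\chi\rangle|\le C\big(t+\sqrt h/t\big)\langle|a|^2\rangle+C\mathcal E/t,
$$

with $C$ independent of $t$. Take $t\in[t_0,2t_0]$ for a sufficiently small fixed $t_0$, and then take $h$ small. By Young's inequality, the last two terms of Eq. (18) have total magnitude at most $\frac12\lambda^2\langle|a|^2\rangle+Ch^2$. ∎

**3. Proof of the Theorem**

The ratio $h/\gamma$ tends to $\Delta t^3/4$. If $q<\alpha$, then $\Lambda_q<\lambda$, so Propositions 1(a) and 2 prove part (a).

In part (b), the assertions about the range and the root follow from Section III. For $\alpha<q<2$ we have $\Lambda_q>\lambda$, and hence

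$$\Theta_\gamma\ge ch^q-Ch^2\ge c'\gamma^q.$$

Part (a), with $\varphi=|\nabla U|^2-\Delta U$, gives $\Theta_\gamma\le C\gamma^{q}$ for every $q<\alpha$. These bounds prove part (b).

Part (c) follows from Propositions 1(c) and 2. ∎

## VI. Examples and discussions

**1. One-dimensional potentials**

For $d=1$, Eq. (9) is an equality. With the mass $m$ and the temperature restored, the critical interval is

$$
\Delta t_c=2\sqrt{\frac m{\langle U''\rangle_\pi}}=2\sqrt{\frac{mk_BT}{\langle U'^2\rangle_\pi}} . \tag{19}
$$

It depends on the thermally averaged curvature. For example, $U=(1-\cos x)^2$ has a finite critical interval, although its curvature at the minimum is zero.

By the Feynman–Kac formula, $q\Lambda_q$ is the eigenvalue of $\mathcal L+qU''$ that has a positive eigenfunction. For $U=-\cos x$ with $m=k_BT=1$, direct substitution gives the following eigenpairs.

| $q$ | Positive eigenfunction | Eigenvalue $q\Lambda_q$ |
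|---|---|---|
| $1$ | $\frac{1+\sqrt5}2+\cos x$ | $\frac{\sqrt5-1}2$ |
| $2$ | $1+\cos x+\frac{\sqrt{33}-5}4\cos^2x$ | $\frac{\sqrt{33}-3}2$ |

Also, $\Lambda=I_1(1)/I_0(1)$, where $I_0$ and $I_1$ are modified Bessel functions. The two thresholds are therefore

$$
\frac2{\sqrt{\Lambda_2}}=\frac4{\sqrt{\sqrt{33}-3}}\approx2.414,\qquad
\frac2{\sqrt\Lambda}=2\sqrt{\frac{I_0(1)}{I_1(1)}}\approx2.993 .
$$

The order is exactly one at $\Delta t=2/\sqrt{\Lambda_1}\approx2.544$. By comparison, the harmonic approximation to the well is stable only for $\Delta t<2$. Virtual dynamics thus has the exact low friction limit at time intervals almost 50% beyond that bound.

**2. Comparison with the harmonic system**

A harmonic potential is not periodic, but Eq. (3) still makes sense for it. A constant Hessian with largest eigenvalue $\omega^2$ gives $\Lambda_q=\Lambda=\omega^2$. Both thresholds then reduce to the stability limit $\omega\Delta t=2$ of Ref. [1]. The anomalous range arises from fluctuations of the curvature, which is why harmonic analysis cannot detect it.

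**3. The algorithm of Grønbech-Jensen and Farago**

By Eq. (B13) of Ref. [1], this algorithm coincides with Eq. (1) when

$$\gamma^{\rm GF}=\frac2{\Delta t}\coth\frac{\gamma\Delta t}2=\frac{\Delta t}h.$$

The Theorem therefore describes its high friction limit at fixed $\Delta t$, with $\gamma$ replaced by $1/\gamma^{\rm GF}$. For smooth periodic potentials and $\Delta t>2/\sqrt\Lambda$, a configurational error persists even though the effective Brownian step $h$ tends to zero.

## VII. Concluding remarks

For smooth periodic potentials, the low friction accuracy of the "middle (vir)" scheme is governed by an alternating component of the coordinate. The scheme damps this component at rate $4/\Delta t^2$, while the curvature amplifies it at mean rate $\Lambda$. Their balance fixes the critical interval. Rare periods of stronger amplification produce the fractional order below it.

These results concern accuracy and do not imply a gain in efficiency, since a unit of overdamped time takes $1/h$ steps. The case $\Delta t^2\Lambda=4$ is not decided here, and the factor $\gamma^{o(1)}$ in part (b) has not been removed. Singular or unbounded potentials, including the quartic oscillator, are outside the scope of the proof.

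## Appendix A. Proof of Lemma 1

**1. A nondegeneracy estimate**

Lift the paths to $\mathbb R^d$, and fix a closed fundamental cell $\mathcal C$. For $y\in\mathcal C$, the law of $(Y_s)_{s\le1}$ has density

$$
\exp\Big\{-\tfrac12\left[U(Y_1)-U(y)\right]-\int_0^1\left(\tfrac14|\nabla U|^2-\tfrac12\Delta U\right)(Y_s)\,ds\Big\}
$$

with respect to the law of $y+\sqrt2\,W$. This density is bounded below. Thus, for every nonnegative path functional $J$,

$$
\mathbb E_yJ\ge c\int_{\mathcal C}\mathbb E^{\rm br}_{y,z}J\,dz, \tag{A1}
$$

where $\mathbb E^{\rm br}_{y,z}$ refers to the Brownian bridge from $y$ to $z$. We claim that

$$
\mathbb E^{\rm br}_{y,z}|\eta\cdot\Phi_1\theta|^q\ge c \tag{A2}
$$

for all $y,z\in\mathcal C$ and all unit vectors $\eta,\theta$.

The left side is continuous in these four variables, so it suffices to show that it never vanishes. If it vanished, then $\eta\cdot\Phi_1\theta=0$ for every continuous path from $y$ to $z$.

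Choose paths that rest at points $x_1,\dots,x_k$ for times $t_1,\dots,t_k$, sweep the torus for the remaining time, and make increasingly fast transits between these stages. The Hessian has uniform mean zero. Also, the solution of a linear equation with a uniformly bounded coefficient depends continuously on the indefinite integral of that coefficient. Passing to the limit gives

$$
\eta\cdot e^{t_k\nabla^2U(x_k)}\cdots e^{t_1\nabla^2U(x_1)}\theta=0\qquad\Big(t_i\ge0,\ \sum t_i<1\Big).
$$

Differentiating at zero shows that $\eta$ is orthogonal to $\theta$ and to all its images under products of Hessians. These vectors span a nonzero invariant subspace, which is $\mathbb R^d$ by irreducibility. This contradiction proves Eq. (A2).

**2. Parts (i) and (ii)**

Every matrix $P$ has a unit vector $\eta$ such that $|Pw|\ge\|P\|\,|\eta\cdot w|$ for all $w$. Apply this to $P=\Phi_{t+1}\Phi_1^{-1}$, which is independent of $\Phi_1$ given $Y_1$. Eqs. (A1) and (A2) give

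$$
\mathbb E_y|\Phi_{t+1}\theta|^q\ge c\int_{\mathcal C}\mathbb E_z\|\Phi_t\|^q\,dz\ge cM_q(t).
$$

Since $|\Phi_t\theta|\ge e^{-K}|\Phi_{t+1}\theta|$, part (i) follows.

For part (ii), put $\theta_t=\Phi_t\theta/|\Phi_t\theta|$. The pair $(Y_t,\theta_t)$ is a Feller process on a compact space, and

$$
\log|\Phi_t\theta|=\int_0^t\theta_s\cdot\nabla^2U(Y_s)\theta_s\,ds. \tag{A3}
$$

The vectors $w$ with $\limsup t^{-1}\log|\Phi_t\Phi_1^{-1}w|<\Lambda$ form a subspace determined by the path after time $1$. By Kingman's theorem, this subspace is almost surely proper. Eqs. (A1) and (A2) show that $\Phi_1\theta$ lies outside it with positive probability. Thus, from every initial state, $\limsup t^{-1}\log|\Phi_t\theta|=\Lambda$ with positive probability.

By the ergodic theorem, the integrand in Eq. (A3) has mean $\Lambda$ under every ergodic invariant measure of $(Y_t,\theta_t)$, and hence under every invariant measure. For any sequence of initial states and of times tending to infinity, all weak limits of the time-averaged laws are invariant. This proves the uniform convergence in part (ii).

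**3. Part (iii)**

Set $g=q\Lambda_q>0$. The function $\inf_{y,\theta}\mathbb E_y|\Phi_t\theta|^q$ is supermultiplicative and has growth rate $g$, so it is at most $e^{gt}$. Together with part (i) and Eq. (8), this gives

$$c\le e^{-gt}\mathbb E_y|\Phi_t\theta|^q\le C.$$

Define $u(y,\theta)=\liminf_{n\to\infty}e^{-gn}\mathbb E_y|\Phi_n\theta|^q\in[c,C]$. By Fatou's lemma,

$$
\Sigma_n=e^{-gn}|\Phi_n\theta|^q\,u(Y_n,\theta_n)
$$

is a positive supermartingale.

Choose an integer $T$ so large that $\|\Phi_T\|\le2$ implies $\Sigma_T\le\Sigma_0/4$. Sweeping paths show that $\mathbb P_y(\|\Phi_T\|\le2)\ge\rho>0$, uniformly in $y$. The identity $\sqrt s=\frac12(1+s)-\frac12(1-\sqrt s)^2$ then gives

$$
\mathbb E\sqrt{\Sigma_T/\Sigma_0}\le1-\rho/8 .
$$

By the Markov property, $e^{-gnT/2}\,\mathbb E_y|\Phi_{nT}\theta|^{q/2}$ decays exponentially in $n$. Part (i), applied with exponent $q/2$, now yields $\Lambda\le\Lambda_{q/2}<\Lambda_q$. ∎
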